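# Generalized Smoothing for Random Search over Arbitrary Codebooks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing and its generalizations are usually analyzed as the perturbations shrink to zero. When the parameters are vector quantized, the objective can be evaluated only on a fixed codebook, and this limit is unavailable. We study how accurately a smooth convex objective in $d$ dimensions can then be minimized.

On every bounded codebook, a one-point smoothing scheme with suitably chosen distributions matches any adaptive algorithm up to an arbitrarily small additive error. It tolerates bounded noise and is not computationally efficient. Its number of evaluations is polynomial in the other algorithm's budget, the dimension, and the inverses of the additive error and the minimum distance.

Among lattices with $b$ bits per coordinate, the best error with a subexponential budget is $(1+o(1))2^{-b}/4$ as $d\to\infty$ and then $b\to\infty$. An efficient method with IID binomial perturbations attains it. In contrast, if the packing and covering radii are comparable, then at any fixed covering radius an exponential budget is needed to get below a constant error. Sublattices that remove about $\sqrt d$ bits in total, up to logarithmic factors, mark the transition between these behaviors.

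## 1 Introduction

A model stored with a few bits per weight is cheap to run, but it cannot be run at weights that its format does not represent. A simulator with unrelaxable integer inputs has the same restriction. In both cases the objective is available only on a discrete set of parameter vectors, which we call the *codebook*. The simplest codebook is a grid. Recent compression schemes instead quantize several weights jointly, using lattices such as $E_8$ (Tseng et al., 2024).

Gaussian smoothing (GS) estimates a gradient from finite differences along normally distributed directions (Nesterov & Spokoiny, 2017). Gao & Sener (2022) asked which distribution should be used instead. They compared distributions with IID entries by the mean squared error of the estimate as the spacing tends to zero, and left open the use of dependent entries and of learned distributions.

On a codebook the spacing cannot tend to zero, and the available distributions limit the accuracy that can be reached. We ask whether smoothing with the best distribution is as good as any derivative-free algorithm, and which codebooks can be searched. Throughout, the objective is convex and smooth.

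Our first result answers the former question for every bounded codebook whose minimum distance is at least inverse polynomial. Up to a polynomial change of budget, the optimal error is described by priors under which each single evaluation is predictable but the minimizer is not. A scheme that multiplies one noisy evaluation by a weight attains this error.

We then turn to lattices. With gradients, covering radius $\rho$ always permits error $O(\rho^2)$. With function values, a product of many copies of a fixed lattice permits error $(1+o(1))\rho/4$ as $\rho\to0$, attained by *binomial smoothing*. At high rate and in high dimension, no lattice with $b$ bits per coordinate improves on $(1-o(1))2^{-b}/4$ with a subexponential budget. Suitable products approach this bound.

Finally, we show that good packings cannot be searched at a fixed covering radius. We also construct sublattices that have asymptotically the same rate and covering radius as a searchable lattice, yet force a constant error for every polynomial budget. Rate and distortion therefore do not determine whether a quantizer is suitable for random search.

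## 2 Related work

**Smoothing.** Bernoulli directions go back to Spall (1992), and one-point estimators on the sphere were used by Flaxman et al. (2005). With unrestricted exact evaluations, polynomially many suffice for convex minimization. Nearly matching lower bounds for Lipschitz objectives are due to Kerger (2026) and Zhang et al. (2026).

**Discrete queries.** Zhou et al. (2025) and Shu & Zhu (2026) design particular estimators for quantized models. Larson et al. (2021) give a finitely terminating method for convex objectives that can be evaluated only at integer points. Basu et al. (2023) study the information complexity of mixed-integer convex optimization. We know of no published minimax bounds for general codebooks or lattices.

**Inexact values.** Belloni et al. (2015) and Risteski & Li (2016) optimize convex functions whose values carry bounded adversarial errors. Our lower bounds borrow from Risteski & Li the idea of a radial decoy that hides the optimum in a narrow cone. Our evaluations are exact, so we must realize the decoy on the codebook by a function that is itself convex and smooth. For this we use the interpolation condition of Taylor et al. (2017).

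**Minimax duality.** The scheme in Section 4.1 is an instance of exploration by optimization (Lattimore & Szepesvári, 2020; Lattimore & György, 2021). Foster et al. (2022) give related characterizations for convex model classes with noisy feedback. The additional step here converts nearly indistinguishable objectives into exactly indistinguishable ones, so that the characterization also binds algorithms with exact values.

## 3 Preliminaries

We fix the model and then give a convergence bound for biased stochastic gradient descent (SGD). Proofs are in Appendix A.

### 3.1 Notation

Let $B$ be the Euclidean unit ball in $\mathbb R^d$. Let $\mathcal F$ be the class of convex functions $F:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient, $|F(0)|\le1$ and $|\nabla F(0)|\le2$. This class is convex, and its members satisfy $|F|\le12$ on $3B$.

A *codebook* is a nonempty set $S\subset\mathbb R^d$ with positive minimum distance. Its covering radius is $\rho(S)=\sup_x\operatorname{dist}(x,S)$. The *rate* $b$ of a full-rank lattice $\Lambda$ is defined by
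$$2^{-b}=(\det\Lambda/\operatorname{vol}B)^{1/d},$$
so that $\Lambda$ has $2^{bd}$ points per volume of $B$. Its Voronoi cell is $V=\{x:\langle x,w\rangle\le|w|^2/2\ \ \forall w\in\Lambda\}$.

An algorithm may be randomized and adaptive. It evaluates $F$ exactly at $Q\ge1$ points of $S$ and outputs any $\hat x\in S$. The optimal error is
$$e_Q(S)=\inf_{\text{algorithms}}\ \sup_{F\in\mathcal F}\ \Big(\mathbb EF(\hat x)-\min_BF\Big).$$
We write $c,C$ for positive absolute constants, and use subscripts for other dependencies.

### 3.2 Rounding

**Lemma 3.1.** *If $\rho=\rho(S)<\infty$, then each $x\in\mathbb R^d$ has a random rounding $X\in S$ with $\mathbb EX=x$ and $|X-x|\le2\rho$. Consequently $F(x)\le\mathbb EF(X)\le F(x)+2\rho^2$ for $F\in\mathcal F$.*

### 3.3 Convergence of biased SGD

The following bound uses weight decay to offset the bias of the estimates.

**Theorem 3.2.** *Let $F\in\mathcal F$. Suppose that, conditionally on the past, the estimate $g_t$ and some random point $Z_t$ satisfy*
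$$|\mathbb Eg_t-\mathbb E\nabla F(Z_t)|\le\beta,\qquad \mathbb E|Z_t-\theta_t|^2\le r^2,\qquad \mathbb E|g_t|^2\le M^2 .$$
*Let $\theta_1=0$ and $\theta_{t+1}=\operatorname{Proj}_B(\theta_t-\eta(g_t+\beta\theta_t))$, with $\eta=1/((M+\beta)\sqrt T)$. Then the average $\bar\theta$ of $T$ iterates satisfies*
$$\mathbb EF(\bar\theta)-\min_BF\le\beta+\frac{r^2}2+\frac{M+\beta}{\sqrt T}.$$

If gradients were available, we could take $g_t$ to be the gradient at the nearest codeword and $\beta=0$. Every codebook would then permit error $O(\rho^2)$.

## 4 Smoothing on a codebook

We first treat arbitrary codebooks, then lattices, and then codebooks that cannot be searched. Proofs are in Appendix B.

### 4.1 One-point smoothing is optimal on every bounded codebook

Call a finitely supported random $F\in\mathcal F$ *$\tau$-predictable* if there is a deterministic $G:S\to\mathbb R$ with $\mathbb P(F(z)\ne G(z))\le\tau$ for every $z\in S$. Define
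$$\omega_\tau(S)=\sup_{F\ \tau\text{-predictable}}\Big(\min_{x\in S}\mathbb EF(x)-\mathbb E\min_BF\Big).$$
This quantity involves only one evaluation at a time. Constant functions show that it is nonnegative.

*One-point smoothing* keeps a probability vector $q$ on a finite set $U\subset B$ of candidate minimizers. Each iteration has three steps.

1. As functions of $q$, choose distributions $\pi,\nu$ on $S$, weights $\psi_u(z)$ and offsets $o_u$.
2. Draw $z\sim\pi$, observe an evaluation $y$, and form $\hat\ell_u=o_u+\psi_u(z)y$.
3. Multiply each $q_u$ by $e^{-\eta\hat\ell_u}$ and normalize.

The output is drawn from the distribution $\nu$ of a uniformly random iteration. The GS estimate has the form in step 2, with $\pi=\mathcal N(\theta,\sigma^2I)$ and $\psi_u(z)=\langle z-\theta,u\rangle/\sigma^2$.

**Theorem 4.1.** *Let $S\subset3B$ have minimum distance at least $\delta\in(0,1]$, and let $\tau,\zeta\in(0,1)$.*

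*(i) $e_Q(S)\ge\omega_\tau(S)-24Q\tau$.*

*(ii) Suppose that each evaluation at $z$ lies in $[-12,12]$ and has conditional mean $F(z)$. Then some one-point smoothing scheme has expected error at most $\omega_\tau(S)+36\zeta$ on all of $\mathcal F$, using $O(d\log(3/\zeta)\,\tau^{-2}\delta^{-4}\zeta^{-4})$ evaluations.*

*In particular, one-point smoothing reaches error $e_Q(S)+60\zeta$ with $O(Q^2d\log(3/\zeta)\,\delta^{-4}\zeta^{-6})$ noisy evaluations.*

The evaluations may even be two-valued. Exact values and nonlinear estimators thus save at most a polynomial factor in the budget. The scheme solves a convex program of exponential size at each iteration.

### 4.2 Binomial smoothing on lattices

Fix an invertible $k\times k$ matrix $A$ and let $d=mk$. A *product lattice* is $\Lambda=\mathbf A\mathbb Z^d$, where $\mathbf A=a\operatorname{diag}(A,\dots,A)$ and $a>0$.

To cover other codebooks $S$ as well, we say that $\Lambda$ is *$\Delta$-roundable to $S$* if each $z\in\Lambda$ has a random image $\mathcal R(z)\in S$ with
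$$|\mathcal R(z)-z|^2\le\Delta,\qquad|\mathbb E\mathcal R(z)-z|\le\Delta .$$
For $S=\Lambda$, take $\mathcal R$ to be the identity and $\Delta=0$.

*Binomial smoothing* rounds $\theta_t$ to $z\in\Lambda$ as in Lemma 3.1. It draws $\epsilon\in\mathbb Z^d$ with IID entries $\operatorname{Bin}(2n,\frac12)-n$, and uses
$$g_t=\frac1n\Big[F(\mathcal R(z+\mathbf A\epsilon))-F(\mathcal R(z-\mathbf A\epsilon))\Big]\mathbf A^{-\top}\epsilon\tag{1}$$
in Theorem 3.2. At the end it rounds $\bar\theta$ to $\Lambda$ and applies $\mathcal R$.

**Theorem 4.2.** *Let a product lattice with covering radius $\rho$ be $\Delta$-roundable to $S$, and suppose $\gamma=\rho^2+\sqrt d\,\Delta\le1$. With $n=\lceil\gamma^{2/3}/\rho^2\rceil$ and $2T$ evaluations, binomial smoothing has expected error at most*
$$\frac\rho4+C_A\Big(\gamma^{2/3}+\frac d{\sqrt T}\Big).$$

When $S=\Lambda$, rounding can be done block by block, so for fixed $A$ and $\rho$ an iteration takes $O(d)$ operations. The next result shows that the leading term is exact and identifies the best value over all lattices.

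**Theorem 4.3.**

*(i) Every product lattice with $m$ blocks and covering radius $\rho\le1$ satisfies*
$$\frac\rho4-\frac{\rho^2}8-\frac{4\log(m(Q+1))}m\ \le\ e_Q(\Lambda)\ \le\ \frac\rho4+C_A\Big(\rho^{4/3}+\frac d{\sqrt Q}\Big).$$

*(ii) Every lattice of rate $b\ge0$ satisfies*
$$e_Q(\Lambda)\ge\frac{2^{-b}}4-C\,2^{-6b/5}-\frac{4\log(d(Q+1))}d .$$

*(iii) For each $\xi\in(0,1)$ there are $k$ and $b_0$ with the following property. For each $b\ge b_0$ and all sufficiently large multiples $d$ of $k$, binomial smoothing on some product lattice of rate $b$ has error at most $(1+\xi)2^{-b}/4$ with $d^3$ evaluations.*

For the grid, $\rho/2^{-b}\to\sqrt{\pi e/2}$ as $d\to\infty$. The best lattices therefore save about $1.05$ bits per coordinate at high rate, and no lattice saves more.

### 4.3 Codebooks that cannot be searched

Product lattices contain very short vectors. Without nearby pairs of codewords, the optimal error is much larger.

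**Theorem 4.4.**

*(i) Let $S$ have minimum distance at least $\delta$, and suppose $\alpha=\sqrt{2\log(4Q+4)/d}\le1/15$. Then*
$$e_Q(S)\ge c\min\{1,\ (\delta^2/\alpha)^{2/3},\ \delta^2/\alpha^2\}.$$

*(ii) Let $S$ have covering radius $\rho\le1/2$ and minimum distance at least $\rho/\kappa$, where $\kappa\ge1$. If $(\kappa d/\rho)^C\le Q\le e^{c\rho d}$, then*
$$c_\kappa\Phi\le e_Q(S)\le C\Phi,\qquad\Phi=\min\Big\{1,\ \big(\rho^2\sqrt{d/\log Q}\big)^{2/3}\Big\}.$$

Every maximal separated set meets the hypothesis on the distances in (ii), as do some lattices in every dimension (Rogers, 1950). For such a codebook with $\rho$ fixed, the error stays above a constant until $\log Q$ is of order $\rho^4d$.

One can pass from Theorem 4.3 to this behavior without changing the rate or the covering radius to first order.

**Theorem 4.5.** *Fix $A$ and $\rho\in(0,1]$. Let $d$ be a sufficiently large multiple of $k$, and let $\Lambda$ be the product lattice with covering radius $\rho$. For each integer $1\le\ell\le d^{2/3}$ there is a sublattice $\Lambda_\ell$ of index at most $8(2d+1)^\ell$ and covering radius at most $\rho(1+C_Ad^{-1/6})$ such that, for $d^3\le Q\le\exp(d^{1/3})$,*
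$$c_A\min\Big\{1,\Big(\frac{\rho^2\ell}{\sqrt{d\log Q}}\Big)^{2/3}\Big\}\le e_Q(\Lambda_\ell)\le\frac\rho4+C_A\Big(\rho^2+\frac{\rho^2\ell}{\sqrt d}\Big)^{2/3}.$$

For $\ell=o(\sqrt d)$, the guarantee of Theorem 4.3 survives. For $\ell\ge\rho^{-2}\sqrt{d\log Q}$, the error is at least a constant. Table 1 summarizes the explicit results.

**Table 1.** Optimal error on $\mathcal F$. In the first two rows, $Q\ge d^3$ and $\log Q=o(d)$.

| Codebook | Regime | Error |
|---|---|---|
| Product of a fixed lattice | $d\to\infty$, then $\rho\to0$ | $(1+o(1))\rho/4$ |
| Best lattice of rate $b$ | as in Theorem 4.3 | $(1+o(1))2^{-b}/4$ |
| Comparable packing and covering radii | as in Theorem 4.4(ii) | $\Theta(\min\{1,(\rho^2\sqrt{d/\log Q})^{2/3}\})$ |
| Any, with gradients | polynomial budget | $O(\rho^2)$ |

## 5 Discussion

The results concern worst-case smooth convex objectives, and we report no experiments. Only binomial smoothing on a product lattice is shown to be computationally efficient. The upper bounds in Theorems 4.1, 4.4 and 4.5 count evaluations only.

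The constants $C_A$ may grow quickly with the block length, so Theorem 4.3 does not select a block length for a given small rate. We also have no closed form for $\omega_\tau$ on a general lattice. Theorem 4.5 shows that such a formula would have to use more than the asymptotic rate and covering radius.

## 6 Conclusion

We extended the choice of perturbation distribution from infinitesimal spacings to arbitrary codebooks. For smooth convex objectives on bounded codebooks, one-point smoothing is optimal up to a polynomial change of budget. At high rate and in high dimension, IID binomial perturbations attain the best accuracy that any lattice permits. Good packings of fixed covering radius require exponentially many evaluations.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $P$ be the convex hull of the finitely many codewords within $2\rho$ of $x$. If $x\notin P$, some unit vector $v$ has $\langle v,z-x\rangle>0$ on $P$. There is a codeword $z$ within $\rho$ of $x-\rho v$. It lies in $P$ and has $\langle v,z-x\rangle\le0$, a contradiction.

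Hence $x\in P$, and convex weights representing $x$ define $X$. Taking the weights of least norm makes the choice measurable. The last claim follows from Jensen's inequality and smoothness. ∎

### A.2 Proof of Theorem 3.2

Let $u$ minimize $F$ on $B$. Convexity and smoothness at $Z$ give
$$F(\theta)-F(u)\le\langle\nabla F(Z),\theta-u\rangle+\tfrac12|\theta-Z|^2 .$$
Since $|u|\le1$, we also have $|\theta-u|\le\frac12(1+|\theta-u|^2)\le1+\langle\theta,\theta-u\rangle$. Therefore
$$F(\theta_t)-F(u)\le\langle\mathbb Eg_t+\beta\theta_t,\theta_t-u\rangle+\beta+r^2/2 .$$
Expand $|\theta_{t+1}-u|^2$ and telescope. The average of the inner products has expectation at most $1/(2\eta T)+\eta(M+\beta)^2/2$. Convexity and the choice of $\eta$ finish the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Part (i).** Fix the algorithm's randomness and answer its queries using $G$. This produces queries and an output that do not depend on $F$. With probability at least $1-Q\tau$, the run on $F$ is identical. Since $|F|\le12$ on $S$, we get $\mathbb EF(\hat x)\ge\min_S\mathbb EF-24Q\tau$.

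**Choice of distributions.** Let $U\subset B$ be a $\zeta$-net with $|U|\le(3/\zeta)^d$. Put $H=\zeta\delta^2/48$ and $M=24/(\tau H)$.

We claim that for every $q$ there are $\nu,\pi$, weights $|\psi_u|\le M$ and offsets $|o_u|\le12M$ such that, for all $u\in U$ and $F\in\mathcal F$,
$$\mathbb E_\nu F-F(u)-\sum_vq_v\ell_v(F)+\ell_u(F)\le\omega_\tau+32\zeta,\tag{2}$$
where $\ell_u(F)=o_u+\mathbb E_\pi[\psi_uF]$.

Use the variables $m_u(z)=\psi_u(z)\pi(z)$, subject to $|m_u(z)|\le M\pi(z)$. The choices $(\nu,\pi,m,o)$ form a compact convex set in finite dimension, and the left side of (2) is affine in them. By the minimax theorem (Sion, 1958), it suffices to achieve (2) in expectation under each finitely supported prior on $(u,F)$.

For such a prior, let $F_u=\mathbb E[F\mid u]$ and $\bar F=\mathbb EF$, both of which lie in $\mathcal F$. For $u$ of probability zero, set $F_u=\bar F$. Let $z^*$ maximize $\mathbb E|F_u(z)-\bar F(z)|$ over $S$, and call the maximum $D$.

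Put $\pi$ at $z^*$ and $\nu$ at a minimizer of $\bar F$ on $S$. Set
$$\psi_u(z^*)=-M\operatorname{sign}(F_u(z^*)-\bar F(z^*)),\qquad o_u=-\psi_u(z^*)\bar F(z^*).$$
Then $\ell_v(\bar F)=0$ for every $v$, so the expected left side of (2) equals
$$J-MD,\qquad J=\min_S\bar F-\mathbb EF_u(u)\le24 .$$
If $D\ge24/M$, this is at most zero and we are done.

**Making the prior predictable.** Suppose $D<24/M$. The function $\varphi(x)=(1-4|x|^2)_+^3$ is supported in $B/2$ and satisfies $\varphi(0)=1$, $|\nabla\varphi|\le12$ and $\|\nabla^2\varphi\|\le24$. Define
$$F_u'(x)=(1-\zeta)\Big[F_u(x)+\sum_{z}(\bar F(z)-F_u(z))\,\varphi\Big(\frac{x-z}\delta\Big)\Big]+\frac\zeta4|x|^2,$$
where the sum is over those $z\in S$ with $|\bar F(z)-F_u(z)|\le H$.

The bumps have disjoint interiors. Their sum has Hessian norm at most $\zeta/2$, and its value and gradient are at most $\zeta$ in size. Hence $F_u'\in\mathcal F$, and $|F_u'-F_u|\le16\zeta$ on $3B$.

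For each $z\in S$, Markov's inequality gives $F_u'(z)=(1-\zeta)\bar F(z)+\zeta|z|^2/4$ except with probability $D/H\le\tau$. Thus $F_u'$ is $\tau$-predictable, and $J\le\omega_\tau+32\zeta$. This proves (2).

**Part (ii).** The estimates satisfy $|\hat\ell_u|\le24M$ and have conditional mean $\ell_u(F)$. For losses in an interval of length $W$, exponential weights with a tuned step has regret at most $W\sqrt{T\log|U|/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

For $T\ge2(24M)^2\zeta^{-2}\log|U|$, the average regret is at most $\zeta$. Average (2) over the iterations and use $\min_UF\le\min_BF+3\zeta$ to obtain (ii). The final claim follows by taking $\tau=\zeta/Q$. ∎

### B.2 Proof of Theorem 4.2

Put $r=\rho\sqrt n$, so that $\gamma^{2/3}\le r^2\le2\gamma^{2/3}$. Note that $\rho=a\sqrt m\,\rho(A\mathbb Z^k)$. Condition on $z$ and let $Z=z+\mathbf A\epsilon$.

**Bias without $\mathcal R$.** By symmetry of $\epsilon$, the mean of (1) is $\frac2n\mathbb E[F(Z)\mathbf A^{-\top}\epsilon]$.

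Fix one block and condition on the entries of $\epsilon$ outside it. Let $\epsilon'$ be the remaining $k$ entries and $Y=A\epsilon'$. Let $a^2\phi(y)$ be the value of $F$ when this block is displaced from $z$ by $ay$. Then $\phi$ is convex with 1-Lipschitz gradient. The block's contribution to the bias relative to $\mathbb E\nabla F(Z)$ is $a\mathbf b$, where
$$\mathbf b=\tfrac2n\mathbb E[\phi(Y)A^{-\top}\epsilon']-\mathbb E\nabla\phi(Y).$$

Define the trapezoid error
$$e(y,w)=\phi(y+w)-\phi(y)-\tfrac12\langle\nabla\phi(y)+\nabla\phi(y+w),w\rangle .$$
The function $f(s)=\langle\nabla\phi(y+sw),w\rangle$ has derivative in $[0,|w|^2]$ almost everywhere, and $e(y,w)=\int_0^1(\frac12-s)f'(s)\,ds$. Hence
$$|e(y,w)|\le|w|^2/8.\tag{3}$$

For each fixed $w\in A\mathbb Z^k$, the total variation distance between $Y+w$ and $Y$ is $O(n^{-1/2})$. Here and below, implied constants depend only on $A$ and the lattice vectors involved.

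Let $A_i$ be the $i$th column of $A$, and let $Y^i$ be $Y$ with one trial of $\epsilon_i'$ set to failure. The law of $Y$ is the equal mixture of the laws of $Y^i$ and $Y^i+A_i$. By exchangeability of the trials,
$$\tfrac2n\mathbb E[\phi(Y)\epsilon'_i]=\mathbb E[\phi(Y^i+A_i)-\phi(Y^i)].$$
Writing $E(w)=\mathbb Ee(Y,w)$, we obtain
$$\langle\mathbf b,A_i\rangle=\mathbb Ee(Y^i,A_i)=E(A_i)+O(n^{-1/2}).\tag{4}$$

We next show that $E$ is nearly additive. Let $J_{w,w'}(y)=\langle\nabla\phi(y+w)-\nabla\phi(y),w'\rangle$, which is bounded by $|w||w'|$. Direct expansion gives
$$e(y,w+w')-e(y,w)-e(y+w,w')=\tfrac12J_{w,w'}(y)-\tfrac12J_{w',w}(y+w).$$
Add the same identity with $w$ and $w'$ exchanged, and take expectations at $y=Y$. All terms are bounded, so removing a shift costs $O(n^{-1/2})$. The $J$ terms then cancel, leaving
$$E(w+w')=E(w)+E(w')+O(n^{-1/2}).$$

The Voronoi cell $V_0$ of $A\mathbb Z^k$ is defined by finitely many lattice vectors $w$. Write each as a sum of vectors $\pm A_i$. Near additivity, $E(0)=0$, (3) and (4) give
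$$\langle\mathbf b,w\rangle\le|w|^2/8+O(n^{-1/2}).$$
Thus $\mathbf b\in(\frac14+C_An^{-1/2})V_0$. Averaging preserves this inclusion. Combining the blocks, the bias has norm at most $\rho/4+C_A\rho^2/r$.

**Bias from $\mathcal R$.** The function $N(x)=\mathbb EF(\mathcal R(x))-F(x)$ satisfies $|N(x)|\le(3+|x|)\Delta$ on $\Lambda$, so $\mathbb EN(Z)^2\le C_A\Delta^2$. For a unit vector $v$, Cauchy–Schwarz gives
$$\tfrac2n\big|\mathbb E[N(Z)\langle\mathbf A^{-\top}\epsilon,v\rangle]\big|\le\frac{C_A\Delta}{a\sqrt n}\le\frac{C_A\sqrt d\,\Delta}r .$$
We may therefore take $\beta=\rho/4+C_A\gamma^{2/3}$.

**Remaining terms.** The difference of values in (1) is at most $C(1+|\mathbf A\epsilon|)(|\mathbf A\epsilon|+\sqrt\Delta)$ in size. We have $\mathbb E|\epsilon|^{2j}\le C(nd)^j$ for $j\le3$, and $\Delta\le r^2\le2$. Hence
$$\mathbb E|g_t|^2\le C_A(r^2+\Delta)\frac d{a^2n}\le C_Ad^2 .$$
Also $\mathbb E|Z-\theta_t|^2\le C_Ar^2$. Apply Theorem 3.2. The final roundings add at most $C(\rho^2+\Delta)$. ∎

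### B.3 A lemma for the lower bounds

The construction below follows the interpolation argument of Taylor et al. (2017).

**Lemma B.1.** *Let $\mathcal T\subset\mathbb R^d$, let $g:\mathcal T\to\mathbb R^d$ satisfy $|g|\le s$, and let $y\in\mathbb R^d$ and $\Gamma\in\mathbb R$. Suppose that for all $z,z'\in\mathcal T$, with $w=z'-z$,*
$$\tfrac14|w|^2+\langle g(z),w\rangle\ge\tfrac12\big|\tfrac12w-g(z')+g(z)\big|^2,\tag{5}$$
$$-\tfrac18|z|^2+\tfrac12\langle z,y+g(z)\rangle-\langle g(z),y\rangle+\tfrac12|g(z)|^2\le-\Gamma.\tag{6}$$
*Then there is a convex $F$ with 1-Lipschitz gradient such that $F(y)\le-\Gamma$ and $F\ge-\max\{\Gamma,s^2\}$. On $\mathcal T$ it satisfies $F(z)=|z|^2/4$ and $\nabla F(z)=z/2-g(z)$.*

*Proof.* For $z\in\mathcal T$, let $L_z$ be the affine function with value $|z|^2/4$ at $z$ and slope $z/2-g(z)$. Consider the paraboloids
$$P_z(x)=L_z(x)+\tfrac12|x-z|^2\quad(z\in\mathcal T),\qquad P_*(x)=-\Gamma+\tfrac12|x-y|^2 .$$
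Condition (5) says that $L_z\le P_{z'}$, and (6) says that $L_z\le P_*$.

Let $F$ be the convex conjugate of the supremum of the conjugates of all these paraboloids. That supremum is proper, closed and 1-strongly convex, so $F$ is convex with 1-Lipschitz gradient. Moreover, $F$ lies below every paraboloid and above every common affine minorant.

Thus $L_z\le F\le P_z$ and $F\le P_*$. Finally,
$$\min P_z\ge|z|^2/4-(|z|/2+s)^2/2\ge-s^2,$$
which gives the lower bound on $F$. ∎

We apply the lemma with a set $\mathcal T\subset S$ that depends on a random unit vector $u$. Run an algorithm on the decoy $|z|^2/4$. Its $Q$ queries and its output are independent of $u$. If all $Q+1$ points lie in $\mathcal T$, the run on $F$ is identical and $F(\hat x)\ge0$.

For $u$ uniform on the sphere, we use the cap bound $\mathbb P(\langle u,z\rangle>\alpha|z|)\le e^{-d\alpha^2/2}$ (Ball, 1997, Lemma 2.2).

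### B.4 Proof of Theorem 4.3

**A general bound.** Let $K\subset V\cap\sigma B$ be compact, with $\sigma\le1$, and let $h_K(u)=\max_{x\in K}\langle x,u\rangle$. Suppose that $u$ is a random unit vector with $\mathbb P(\langle u,z\rangle>\alpha|z|)\le e^{-m\alpha^2/2}$ for all $z$ and $\alpha>0$. We claim that
$$e_Q(\Lambda)\ge\tfrac14\mathbb Eh_K(u)-\frac{\sigma^2}8-\frac{4\log(m(Q+1))}m.\tag{7}$$

Take $\alpha^2=2\log(m(Q+1))/m$, $y=u$ and $\mathcal T=\{z\in\Lambda:\langle u,z\rangle\le\alpha|z|\}$. Let $g$ be constant, with $4g\in K$ attaining $h_K(u)$.

Condition (5) reads $\langle g,w\rangle\ge-|w|^2/8$, which holds because $4g\in V$. For (6), use
$$\tfrac12\alpha|z|\le\tfrac1{16}|z|^2+\alpha^2,\qquad\tfrac12|g||z|\le\tfrac1{16}|z|^2+|g|^2 .$$
These show that (6) holds with $\Gamma=h_K(u)/4-\alpha^2-\sigma^2/8$.

Since $0\in\mathcal T$, the resulting $F$ lies in $\mathcal F$. We have $F\ge-1$ everywhere, and $F(\hat x)\ge0$ with probability at least $1-1/m$. This proves (7).

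**Part (i).** Let $v$ be the unit vector toward a farthest point of $V_0$. Take $u=(\pm v,\dots,\pm v)/\sqrt m$ with independent fair signs. Hoeffding's inequality gives the required tail bound, and $h_V(u)=\rho$. Apply (7) with $K=V$ and $\sigma=\rho$. The upper bound is Theorem 4.2.

**Part (ii).** Write $\lambda=2^{-b}$ and $\rho=\rho(\Lambda)$. Suppose first that $\rho^2\ge\lambda/2$. Choose $y\in V$ with $|y|=\min\{\rho,1\}$. For $F(x)=|x-y|^2/2$, every lattice point has error at least $\lambda/4$.

Now suppose $\rho^2<\lambda/2$. Let $u$ be uniform on the sphere and write $w(K)=\mathbb Eh_K(u)$. We use two standard facts about convex bodies (Artstein-Avidan et al., 2015):

- Urysohn's inequality: $w(K)\ge(\operatorname{vol}K/\operatorname{vol}B)^{1/d}$.
- Sudakov's inequality: $K$ is covered by at most $\exp(Cd\,w(K)^2/\sigma^2)$ balls of radius $\sigma$.

Take $\sigma=\lambda^{3/5}$ and $K=V\cap\sigma B$, so that $V\subset\lambda^{-1/10}K$. If $w(K)<\lambda$, then $w(V)\le\lambda^{9/10}$, and $V$ is covered by $\exp(Cd\lambda^{3/5})$ balls of radius $\sigma$.

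Because $V$ is symmetric and convex, the Brunn–Minkowski inequality shows that each of these balls meets $V$ in volume at most $\operatorname{vol}K$. Since $\operatorname{vol}V=\det\Lambda$, Urysohn's inequality gives $\lambda\le e^{C\lambda^{3/5}}w(K)$.

In either case $w(K)\ge\lambda-C\lambda^{8/5}$. Apply (7) with $m=d$.

**Part (iii).** Let $v_j$ be the volume of the unit ball in $\mathbb R^j$. Rogers (1959) proved that there are lattices in $\mathbb R^k$ of determinant one and covering radius $(1+o(1))v_k^{-1/k}$ as $k\to\infty$.

Since $v_j^{1/j}=(1+o(1))\sqrt{2\pi e/j}$, their products satisfy $\rho\le(1+\xi/2)2^{-b}$ once $k$ is large. Fix such a $k$. In Theorem 4.2, choose first $b_0$ and then $d$ large enough to absorb the remaining terms. ∎

### B.5 Proof of Theorem 4.4

**Part (i).** Let $u$ be uniform on the sphere and $\mathcal T=\{z\in S:|\langle u,z\rangle|\le\alpha|z|\}$. All $Q+1$ points of the decoy run lie in $\mathcal T$ with probability at least $1/2$. Set
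$$r=\min\Big\{\frac45,\Big(\frac{\delta^2}{10\alpha}\Big)^{1/3},\frac\delta{11\alpha}\Big\},\qquad R=\min\Big\{1,\frac r{12\alpha}\Big\},\qquad s=\frac{r^2}{8R}.$$
Checking the two possible values of $R$, and using $\alpha\le1/15$, gives
$$s\le r/10,\qquad s\le R,\qquad s\alpha r\le\delta^2/80,\qquad s\alpha\le\delta/110 .$$
Let $y=Ru$ and $g(z)=s\,j(z)u$, where $j(z)=\min\{1,(2-|z|/r)_+\}$.

We verify (5) for $w\ne0$. Since $|g(z')-g(z)|\le|w|/10$, its right side is at most $0.18|w|^2$. If $g(z)\ne0$, then $|z|\le2r$. Using $|w|\ge\delta$,
$$|\langle g(z),w\rangle|\le s\alpha(4r+|w|)\le\frac{\delta^2}{20}+\frac{\delta|w|}{110}\le0.07|w|^2 .$$
Thus (5) holds.

The left side of (6) is at most
$$-\frac{|z|^2}8+R\alpha|z|-\frac{Rs\,j(z)}2\ \le\ -\frac{|z|^2}{16}-\frac{r^2j(z)}{16}+4R^2\alpha^2\ \le\ -\frac{r^2}{16}+\frac{r^2}{36}.$$
So (6) holds with $\Gamma=r^2/32\ge s^2$.

The resulting $F$ has global minimum $-\Gamma$ at $y\in B$, and hence lies in $\mathcal F$. The error is always nonnegative, and it is at least $\Gamma$ with probability at least $1/2$. Therefore $e_Q(S)\ge r^2/64$.

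**Part (ii).** The condition $Q\le e^{c\rho d}$ gives $\alpha\le1/15$ and $\alpha^2\le\rho$. The lower bound then follows from part (i) with $\delta=\rho/\kappa$.

For the upper bound, restrict to $S'=S\cap3B$ and put
$$L=\tfrac1{12}\log Q,\qquad\tau=e^{-3L},\qquad r=\big(\rho^2\sqrt{d/L}\big)^{1/3},\qquad\lambda=\tfrac r2\sqrt{L/d}.$$
We may assume $r\le1/2$, since otherwise the claim is trivial. We will show that $\omega_\tau(S')\le Cr^2$.

Let $F$ be $\tau$-predictable on $S'$, with predictor $G$ and mean $\bar F$. Then $|G|\le12$ and $|G-\bar F|\le24\tau$ on $S'$. Let $W$ be uniform in $B$ and independent of $F$, and write $F_r(x)=\mathbb E_WF(x+rW)$.

Let $\theta$ minimize $\bar F_r$ on $B$, and let $u_F$ minimize $F$ on $B$. Define
$$Y=\theta+\lambda(u_F-\theta)+rW,$$
and let $X\in S'$ be the rounding of $Y$ from Lemma 3.1.

The shift $\lambda(u_F-\theta)$ has norm at most $r\sqrt{L/d}$. By the cap bound, $Y$ lies in the ball of radius $r(1+2L/d)$ around $\theta$, except with probability $e^{-L/2}$. On that ball, the conditional density of $Y$ given $F$ is at most $e^{2L}$ times the uniform density.

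The uniform law on that ball does not depend on $F$, and its roundings lie in $S'$. Predictability therefore gives
$$\mathbb P(F(X)\ne G(X))\le e^{2L}\tau+e^{-L/2}\le2e^{-L/2}.$$
The lower bound on $Q$ ensures that $72e^{-L/2}\le\rho^2$. Hence, by Jensen's inequality and the choice of $\theta$,
$$\mathbb EF(X)\ge\mathbb E\bar F(X)-\rho^2\ge\bar F_r(\theta)-\rho^2 .$$
On the other hand, Lemma 3.1 and convexity give
$$\mathbb EF(X)\le(1-\lambda)\bar F_r(\theta)+\lambda\Big(\mathbb E\min_BF+\frac{r^2}2\Big)+2\rho^2 .$$
Combining the two inequalities,
$$\bar F_r(\theta)-\mathbb E\min_BF\le\frac{r^2}2+\frac{3\rho^2}\lambda=\frac{13}2r^2 .$$
Also $\min_{S'}\bar F\le\bar F_r(\theta)+2\rho^2$ and $\rho\le r$. Thus $\omega_\tau(S')\le Cr^2$.

Apply Theorem 4.1(ii) with $\zeta=\rho^2$ and $\delta=\rho/\kappa$. It uses $O(d\kappa^4\rho^{-12}\log(3/\rho^2)\sqrt Q)$ evaluations, which is at most $Q$ by assumption. ∎

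### B.6 Proof of Theorem 4.5

We combine a Gilbert–Varshamov count with pairwise independent hashing. Choose a prime $p$ between $4(2d+1)^\ell$ and $8(2d+1)^\ell$, and a uniformly random homomorphism $\chi:\mathbb Z^d\to\mathbb Z_p$. Let $\Lambda_\ell=\mathbf A\ker\chi$.

**Minimum distance.** At most $(2d+1)^\ell$ nonzero integer vectors satisfy $|w|^2\le\ell$, and each lies in the kernel with probability $1/p$. With probability at least $3/4$, none does. In that case the minimum distance $\delta$ of $\Lambda_\ell$ satisfies $\delta^2\ge c_A\rho^2\ell/d$.

**Rounding.** Let $\mathcal W$ be the set of vectors with exactly $s=100\ell$ nonzero entries, each equal to $\pm1$. For large $d$,
$$|\mathcal W|\ge(d/s)^s\ge d^{25\ell},\qquad\mu:=|\mathcal W|/p\ge d^{22}.$$
For a residue $i$, let $\mathcal W_i=\{w\in\mathcal W:\chi(w)=i\}$. Call $i$ *good* if $|\mathcal W_i|\ge\mu/2$ and $|\sum_{w\in\mathcal W_i}w|\le10\sqrt{\mu s}$.

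If $i$ is uniform and independent of $\chi$, the events $\chi(w)=i$ for $w\in\mathcal W$ are pairwise independent. Hence $|\mathcal W_i|$ has mean $\mu$ and variance at most $\mu$. The vector sum has mean zero and second moment at most $\mu s$.

It follows that $i$ fails to be good with probability at most $4/\mu+1/100\le1/8$. So with probability at least $3/4$ over $\chi$, more than half of the residues are good. Fix $\chi$ with this property and with the minimum distance above.

Every residue is now a sum of two good residues. For $z=\mathbf Ax$, write $-\chi(x)=i_1+i_2$ with both terms good. Set $\mathcal R(z)=\mathbf A(x+w_1+w_2)\in\Lambda_\ell$, where $w_j$ is uniform in $\mathcal W_{i_j}$. Then
$$|\mathcal R(z)-z|^2\le C_A\rho^2\ell/d,\qquad|\mathbb E\mathcal R(z)-z|\le C_A\,a\sqrt{s/\mu}.$$
For fixed $\rho$ and large $d$, the second bound is smaller than the first. Thus $\Lambda$ is $\Delta$-roundable to $\Lambda_\ell$ with $\Delta=C_A\rho^2\ell/d$. The covering radius of $\Lambda_\ell$ is at most $\rho+\sqrt\Delta$, as claimed.

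**Error bounds.** When $\gamma\le1$, Theorem 4.2 gives the upper bound, since $d/\sqrt Q\le\rho^{4/3}$ for large $d$. When $\gamma>1$, outputting $0$ suffices.

For the lower bound, apply Theorem 4.4(i). For large $d$ we have $\alpha^2\le Cd^{-2/3}\le\delta$, so the third term in its minimum is at least the second. Substituting $\delta^2\ge c_A\rho^2\ell/d$ completes the proof. ∎
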